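\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,a4wide,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{question}{Question}
\theoremstyle{definition}
\newtheorem*{remark}{Remarks}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\Hcw}{H_{\mathrm{cw}}}
\newcommand{\Hce}{H_{\mathrm{certify}}}
\newcommand{\Hex}{H_{\mathrm{explore}}}
\newcommand{\Dout}{D_{\mathrm{out}}}

\title{The Sampling Complexity of Condorcet Winner Identification:\\
A Short Proof of the Upper Bound by Gambler's Ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

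\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the instance-dependent upper bound of Saad, Thuot and
Verzelen on the number of duels needed to identify a Condorcet winner. We replace
their procedure by one built from a single subroutine, in which the arms bet on
their duels and a fixed amount of money disappears at every duel. Counting the
money bounds the number of duels, and the classical gambler's ruin inequality gives
both correctness and progress. The analysis takes about two pages and relies only
on Hoeffding's lemma and Ville's inequality. It also sharpens the result: the
better of the two known complexities can be chosen separately for each arm, and the
$\log\log(1/\delta)$ factor disappears.
\end{abstract}

\section{Motivation and High-Level Overview}\label{sec:intro}

Dueling bandits model the search for the best of $K\ge2$ options, or arms, when
the only available measurement is a noisy comparison between two of them. When
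the learner queries a pair $(i,j)\in[K]^2$, the first arm wins with probability
$\frac12+\Delta_{i,j}$, independently of the past. The unknown \emph{gaps}
$\Delta_{i,j}\in[-\frac12,\frac12]$ satisfy $\Delta_{i,j}=-\Delta_{j,i}$, so a
duel $(i,i)$ is just a fair coin toss. Our only assumption is that some arm $i^*$,
the \emph{Condorcet winner} (CW), has $\Delta_{i^*,j}>0$ for all $j\ne i^*$. The
other arms may be tied or form cycles.

\paragraph{Objective: identification with fixed confidence.}
The learner knows only $K$ and an error level $\delta$. It queries pairs
adaptively, stops after a random number $N_\delta$ of duels and names an arm
$\psi_\delta$. It is \emph{$\delta$-correct} if $\PP(\psi_\delta\ne i^*)\le\delta$
on every instance. We want bounds on $N_\delta$ that hold with probability
$1-\delta$.

\paragraph{State-of-the-art.}
One way to discard an arm is to watch it lose to the CW. Up to logarithmic factors,
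\citet{maiti} attain the corresponding budget
\[
\Hcw(\delta):=\sum_{i\ne i^*}\frac{\log(1/\delta)}{\Delta_{i^*,i}^2}~.
\]
Another way, used by \citet{karnin16}, is to look for an opponent that beats the
arm by a wider margin. \citet{stv} quantified the price of this search. Sort the
gaps $(\Delta_{i,j})_{j\ne i}$ as $\Delta_{i,(1)}\le\dots\le\Delta_{i,(K-1)}$, and
let $K_{i;<0}$ be the number of negative ones. Throughout, $\bs=(s_i)_{i\ne i^*}$
ranges over the integer vectors with $1\le s_i\le K_{i;<0}$. Set
\begin{equation}\label{eq:costs}
\Hce(\bs,\delta):=\sum_{i\ne i^*}\frac{\log(1/\delta)}{\Delta_{i,(s_i)}^2}~,
\qquad
\Hex(\bs,\delta):=\max_{i\ne i^*}\frac{K\log(1/\delta)}{s_i\Delta_{i,(s_i)}^2}
+\sum_{i\ne i^*}\frac{K}{s_i\Delta_{i,(s_i)}^2}~.
\end{equation}
Their main result \citep[Theorem~2.1]{stv} provides, for $\delta\in(0,1/6)$, a
$\delta$-correct procedure such that, with probability at least $1-\delta$,
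\begin{equation}\label{eq:stv}
N_\delta\le\tilde c\,\Bigl(\Hcw(\delta)\wedge
\min_{\bs}\bigl\{\Hce(\bs,\delta)+\Hex(\bs,\delta)\bigr\}\Bigr)~.
\end{equation}
The factor $\tilde c$ contains logarithms of $K$ and of the complexity terms, as
well as $\log\log(1/\delta)$.

Their procedure, FC-CWI, ranks the arms by a score with two components. The first
comes from Bracketed Sequential Halving, whose analysis builds on \citet{zhao}.
The second comes from a new quantile estimator with a Lepski-type selection rule.
The proof then needs counting lemmas for skew-symmetric matrices, two fixed-budget
theorems and two stopping certificates. It fills Appendices~B to~D of their paper,
and we know of no other proof of~\eqref{eq:stv}.

\begin{question}
Can both terms of the minimum in~\eqref{eq:stv} be obtained from one elementary
argument?
\end{question}

\paragraph{Contributions.}
We show that they can, by proving~\eqref{eq:stv} in full generality with a simpler
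procedure in place of FC-CWI. The argument gives a little more. For
$J\subseteq[K]\setminus\{i^*\}$, let $\Hce^J$ and $\Hex^J$ denote the
costs~\eqref{eq:costs} with the sums and the maximum restricted to $i\in J$; both
vanish when $J$ is empty. Our bound is in terms of
\begin{equation}\label{eq:Hstar}
H^*(\delta):=\min_{J,\,\bs}\Biggl\{\,\sum_{i\notin J\cup\{i^*\}}
\frac{\log(1/\delta)}{\Delta_{i^*,i}^2}+\Hce^J(\bs,\delta)+\Hex^J(\bs,\delta)\Biggr\}~.
\end{equation}
The two terms of~\eqref{eq:stv} are the choices $J=\emptyset$ and
$J=[K]\setminus\{i^*\}$.

\paragraph{An emblematic regime.}
An intermediate $J$ can be much better than these two. Fix $\delta$, take $K\ge4$
and $i^*=1$, and let $\Delta_{1,2}=1/K$. Let the arms $i\ge3$ be tied with each
other and satisfy $\Delta_{1,i}=\Delta_{i,2}=1/4$. Then
$\Hcw(\delta)\ge K^2\log(1/\delta)$, and $\Hex(\bs,\delta)\ge16K(K-2)$ for every
$\bs$. On the other hand, $J=\{2\}$ and $s_2=K-2$ give $H^*(\delta)=O(K)$.

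\paragraph{Technical Innovations.}
To discard an arm, one need not find out who beats it. The CW has a nonnegative
gap against everybody, so an excess of losses is evidence against an arm, whoever
inflicted them. We therefore keep one account for the arm under test and let a
sequence of challengers try to empty it. The usual difficulty in such a search is
the time wasted on mediocre opponents. Here that time is never analyzed, because a
challenger can only stay for long by winning money from the arms under test. The
same subroutine yields the second term of~\eqref{eq:stv} when a single arm is under
test, and the first term when all surviving arms are under test together. The
ingredients have precedents, which are credited in Appendix~\ref{sec:related}.

\paragraph{Organization.}
Section~\ref{sec:upper} contains the procedure and the theorem, and
Section~\ref{sec:discussion} some closing comments. After the comparison with
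earlier techniques in Appendix~\ref{sec:related}, we analyze the subroutine in
Appendix~\ref{sec:contest} and prove the theorem in Appendix~\ref{sec:proof}. Two
standard inequalities are proved in Appendix~\ref{sec:tech}.

\section{Upper Bounds: Algorithm and Guarantees}\label{sec:upper}

\paragraph{Subroutine: \textsc{Contest}.}
A contest (Algorithm~\ref{alg:contest}) opposes a set $D$ of \emph{defenders} to a
list of \emph{challengers}. Every defender and every entry of the list has an
account. An arm may appear several times in the list and also belong to $D$, in
which case it holds several separate accounts. The challengers take turns, each
playing against random defenders until its money runs out. In a duel, the loser
pays $1/2$ to the winner. In addition, the challenger pays a fee $2\eps$ and the
defender receives a subsidy $\eps$. A defender whose money runs out is removed.

\begin{algorithm}[ht]
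\caption{\textsc{Contest}$(D,(j_1,\dots,j_M),\eps,x)$}\label{alg:contest}
\begin{algorithmic}
\STATE \textbf{Input}: defenders $D\subseteq[K]$, challengers
$j_1,\dots,j_M\in[K]$, scale $\eps\in(0,1/2]$, reserve $x\ge1$.
\STATE $V_i\gets x/\eps$ for $i\in D$, and $W_m\gets1/\eps$ for $m\le M$.
\FOR{$m=1,\dots,M$}
\WHILE{$W_m>0$ and $D\ne\emptyset$}
\STATE Draw $i$ uniformly from $D$ and query $(j_m,i)$.
\STATE $X\gets1/2$ if the challenger wins, and $X\gets-1/2$ otherwise.
\STATE $W_m\gets W_m+X-2\eps$ and $V_i\gets V_i-X+\eps$.
\STATE If $V_i\le0$, remove $i$ from $D$.
\ENDWHILE
\ENDFOR
\STATE Return $D$.
\end{algorithmic}
\end{algorithm}

\paragraph{From contests to identification.}
Algorithm~\ref{alg:main} maintains a set $A$ of surviving arms and works in stages
$r=1,2,\dots$ In stage $r$, each survivor first defends alone against random
challengers, once at each of the scales $2^{-1},\dots,2^{-r}$. The arms that remain
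then defend together, and also serve as the challengers. Every contest uses fresh
duels and fresh randomness.

\begin{algorithm}[ht]
\caption{\textsc{Ruin-CWI}}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input}: error level $\delta$.
\STATE $\ell\gets\lceil\log(1/\delta)\rceil$, $A\gets[K]$, $r\gets1$.
\WHILE{$|A|>1$}
\FOR{$i\in A$ and $k=1,\dots,r$}
\STATE \texttt{/* Solo contest $(i,r,k)$ */}
\STATE Let $\mathcal L$ be a list of $\ell\,4^{r-k}$ independent uniform draws
from $[K]$.
\STATE Run \textsc{Contest}$(\{i\},\mathcal L,2^{-k},\ell+r)$.
\ENDFOR
\STATE Delete from $A$ every arm that was removed in one of its solo contests.
\STATE \texttt{/* Group contest */}
\STATE Let $\mathcal L$ be a list in which each arm of $A$ appears $\ell+r$ times.
\STATE $A\gets$ \textsc{Contest}$(A,\mathcal L,2^{-r},\ell+r)$, then $r\gets r+1$.
\ENDWHILE
\STATE Return the arm in $A$ (any arm if $A$ is empty).
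\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a numerical constant $C$ with the following property. Let
$\delta\in(0,1/2]$, suppose that a CW exists, and put
$h:=H^*(\delta)/\log(1/\delta)$. Then Algorithm~\ref{alg:main} stops almost surely
and, with probability at least $1-\delta$, it returns $i^*$ after
\begin{equation}\label{eq:main}
N_\delta\le C\,h\log(h)\log(h/\delta)\le 3C\log^2(h)\,H^*(\delta)
\end{equation}
duels. In particular, it is $\delta$-correct and satisfies~\eqref{eq:stv} with
$\tilde c=3C\log^2(h)$.
\end{theorem}

\begin{remark}[On the logarithmic factors]
Write $H_0(\bs):=\sum_{i\ne i^*}K/(s_i\Delta_{i,(s_i)}^2)$. The two extreme choices
of $J$ show that
\[
h\le\sum_{i\ne i^*}\frac1{\Delta_{i^*,i}^2}\qquad\text{and}\qquad
h\le4\min_{\bs}H_0(\bs)~.
\]
Hence $\tilde c$ is bounded independently of $\delta$, and each term
of~\eqref{eq:stv} carries only logarithms of its own complexity. For the second
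term, the first bound in~\eqref{eq:main} is at most of order
$(\Hce+\Hex)\log H_0+H_0\log^2H_0$. The last summand replaces the warm-up cost
$H_0\log^6H_0$ of \citet{stv}.
\end{remark}

\paragraph{Guarantees: intuition.}
Stage $r$ costs about $\ell4^r$ duels per surviving arm, so it suffices to know how
long the arms survive. A challenger whose average gap is at least $3\eps$ gains
money despite the fee, and with constant probability it is never ruined. In a solo
contest of arm $i$ at scale $\eps\asymp|\Delta_{i,(s_i)}|$, one such challenger is
enough to remove $i$, and a proportion $s_i/K$ of the draws provide one. The cost
of arm $i$ is therefore about $\ell/\Delta_{i,(s_i)}^2$ plus an exponential variable
with mean of order $K/(s_i\Delta_{i,(s_i)}^2)$. The first parts add up to $\Hce$,
and $\Hex$ is the usual deviation bound for a sum of independent exponential
variables. In the group contest, the CW is such a challenger as long as it beats
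half of the defenders by $6\eps$. After that contest, the number of survivors is
thus at most of the order of the number of arms with $\Delta_{i^*,i}<6\eps$.
Summing over the stages gives $\Hcw$.

\section{Discussion}\label{sec:discussion}

The three quantities $\Hcw$, $\Hce$ and $\Hex$ all come from one lemma about one
subroutine, which estimates no gap and ranks no arm. Our result concerns the
fixed-confidence upper bound. We give no new analysis of FC-CWI itself, and we do
not revisit the lower bounds or the fixed-budget guarantees of \citet{stv}. The
constants were chosen to keep the computations short, and we make no claim about
empirical performance. It would be interesting to know whether the factor $\log h$
in the first bound of~\eqref{eq:main}, which comes from trying all the scales, can
be reduced.

\appendix

\section{Comparison to related techniques}\label{sec:related}

\paragraph{Dueling bandits.}
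The bound~\eqref{eq:stv} and its split into exploration and certification are due
to \citet{stv}. Like them, we grow the budget geometrically and discard arms on
evidence that their row has a negative entry. Charging the number of survivors to
the arms that are close to the winner is the principle behind the analyses of
\citet{kks} and \citet{maiti}. Duels against a uniformly chosen survivor go back to
\citet{yj}. The closest relative of our accounts is the Winner Stays rule of
\citet{cf}, which keeps zero-sum scores of wins minus losses and is analyzed
through gambler's ruin. Its guarantees concern regret and depend on the smallest
gap of the matrix. The recent knockout procedures of \citet{wd} are also simple,
but their bounds scale as $K$ over a squared minimal gap and do not
imply~\eqref{eq:stv}.

\paragraph{Searching for a good arm.}
Keeping an arm until a random walk falls below a barrier, and then drawing a new
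one, is a classical device \citep{berry,lai,ck}. The fee plays the role of the
satisfaction level in satisficing bandits \citep{michel}, and \citet{assadi} let a
coin defend itself against challengers with an accumulated budget. When the aim is
to output a good arm, the arms of intermediate quality are a known obstacle
\citep{gm}. We avoid it by pooling the evidence from all opponents in one
supermartingale, as in the sequential tests of \citet{kkg} and \citet{swj}. What we
add is the coupling of the search and the test through a fee larger than the
subsidy, and the use of the resulting contest for both regimes of~\eqref{eq:stv}.

\section{Intermediate result: Guarantees on \textsc{Contest}}\label{sec:contest}

Fix the inputs of Algorithm~\ref{alg:contest}. In this section $D$ is the initial
set of defenders and $\Dout$ is the returned set. For an integer $w\ge0$, call an
arm $j$ \emph{$w$-strong} if $\Delta_{j,i}\ge0$ for all $i\in D$, and
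$\Delta_{j,i}\ge6\eps$ for all but at most $w$ arms $i\in D$.

We use the gambler's ruin inequality (Lemma~\ref{lem:ruin}): an account that starts
at $x/\eps$, and whose steps have range $1$ and conditional mean at least $\eps$,
ever becomes nonpositive with probability at most $e^{-8x}$.

\begin{lemma}\label{lem:contest}
Algorithm~\ref{alg:contest} has the following properties.
\begin{enumerate}[(i)]
\item \emph{(Cost.)} It makes at most $2(M+x|D|)/\eps^2$ duels.
\item \emph{(Safety.)} If $i^*\in D$, then $\PP(i^*\notin\Dout)\le e^{-8x}$.
\item \emph{(Progress.)} If at least $n$ entries of the list are $w$-strong, then
$\PP\bigl(|\Dout|\ge\max\{2w,1\}\bigr)\le e^{-8n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider the sum of all $M+|D|$ accounts, including those of ruined players.
It starts at $(M+x|D|)/\eps$ and decreases by exactly $\eps$ at each duel. An
account changes only while it is positive, and loses at most
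$\frac12+2\eps\le1/\eps$ in a duel. So the sum never goes below $-(M+|D|)/\eps$.
Since $x\ge1$, the claim follows.

(ii) Condition on the past and on the pair about to be queried. If the defender is
not $i^*$, then $V_{i^*}$ does not move. If the pair is $(j,i^*)$, then $V_{i^*}$
moves by $\eps\pm\frac12$, with mean $\eps+\Delta_{i^*,j}\ge\eps$.
Lemma~\ref{lem:ruin} applies.

(iii) Say that the current set of defenders is \emph{large} if it has at least
$\max\{2w,1\}$ elements. Let $j_m$ be $w$-strong, and condition on everything that
precedes its turn. While the set is large, at least half of its elements $i$
satisfy $\Delta_{j_m,i}\ge6\eps$, and the others satisfy $\Delta_{j_m,i}\ge0$.
Given the past, but not the next defender, the next step $-2\eps\pm\frac12$ of
$W_m$ therefore has mean at least $3\eps-2\eps=\eps$. The turn can end with a large
set only if $W_m$ becomes nonpositive. By Lemma~\ref{lem:ruin} with $x=1$, applied
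to $W_m$ frozen once the set is no longer large, this has conditional probability
at most $e^{-8}$. As the set only shrinks, $\Dout$ is large only if this happens in
each of the $n$ turns.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $A_r$ be the set $A$ at the start of stage $r$, and let $A_r'\subseteq A_r$ be
the set that enters the group contest of that stage. The inputs of the solo contest
$(i,r,k)$ do not depend on the past. We may therefore suppose that all solo
contests are played in advance, independently of each other, and that the algorithm
reads and pays for only those it needs.

\subsection{Proof of \texorpdfstring{$\delta$}{delta}-correctness}

In stage $r$, the CW is a defender in at most $r+1$ contests. By
Lemma~\ref{lem:contest}(ii), each of them removes it with conditional probability
at most $e^{-8(\ell+r)}$. Next, define
\[
w_r:=\bigl|\{i\in A_r':\ \Delta_{i^*,i}<6\cdot2^{-r}\}\bigr|~.
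\]
If $i^*\in A_r'$, then $w_r\ge1$ because $\Delta_{i^*,i^*}=0$, and the $\ell+r$
copies of $i^*$ in the list of the group contest are $w_r$-strong. By
Lemma~\ref{lem:contest}(iii), we then have $|A_{r+1}|\le2w_r-1$, except with
conditional probability $e^{-8(\ell+r)}$. So the event
\[
\mathcal E:=\{i^*\text{ is never removed from $A$, and }|A_{r+1}|\le2w_r-1
\text{ for every stage $r$ that is played}\}
\]
satisfies
\begin{equation}\label{eq:E}
\PP(\mathcal E^c)\le\sum_{r\ge1}(r+2)\,e^{-8(\ell+r)}\le\delta/2~.
\end{equation}
On $\mathcal E$, the only possible output is $i^*$. Almost sure termination is
checked in Step~1 below.

\subsection{Proof of the sample complexity statement}

Fix $J$ and $\bs$ attaining the minimum in~\eqref{eq:Hstar}. For $i\ne i^*$, put
\[
g_i:=\begin{cases}|\Delta_{i,(s_i)}|&\text{if }i\in J,\\
\Delta_{i^*,i}&\text{if }i\notin J,\end{cases}
\qquad k_i:=\lceil\log_2(6/g_i)\rceil~,
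\]
so that $k_i\ge1$, $g_i\ge6\cdot2^{-k_i}$ and $4^{k_i}\le144/g_i^2$. We attach a
stage $R_i$ to each suboptimal arm. For $i\notin J$, let $R_i:=k_i$. For $i\in J$,
let $R_i$ be the first $r\ge k_i$ such that the solo contest $(i,r,k_i)$ removes
$i$. The $R_i$ are independent. We first bound $Q:=\sum_{i\ne i^*}4^{R_i}$, and
then bound $N_\delta$ in terms of $Q$.

\paragraph{Step 1: with probability at least $1-\delta/2$, we have $Q\le4608\,h$.}
Let $i\in J$ and $r\ge k_i$. There are $s_i$ arms $j$ with $\Delta_{j,i}\ge g_i$,
and they are $0$-strong in the contest $(i,r,k_i)$. The number $n$ of entries of
the list that fall among these $s_i$ arms is binomial with parameters
$M=\ell4^{r-k_i}$ and $s_i/K$. By Lemma~\ref{lem:contest}(iii), applied
conditionally on the list, the contest fails to remove $i$ with probability at most
\begin{equation}\label{eq:solo}
\EE\bigl[e^{-8n}\bigr]\le\Bigl(1-\frac{s_i}{2K}\Bigr)^{M}
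\le\exp\Bigl(-\frac{\ell4^r}{a_i}\Bigr)~,
\qquad\text{where }a_i:=\frac{288K}{s_ig_i^2}~.
\end{equation}
In particular $R_i$ is almost surely finite. Since~\eqref{eq:solo} holds for any
$J$ and $\bs$, the choice $J=[K]\setminus\{i^*\}$ shows that the algorithm stops
almost surely.

For $i\in J$, let $Z_i:=\ell\,4^{R_i-1}\mathbf 1\{R_i>k_i\}$. Given $z>0$, let $r$
be the least integer $r\ge k_i$ with $\ell4^r\ge z$. If $Z_i\ge z$, then $R_i>r$,
so the contest $(i,r,k_i)$ failed. Hence $\PP(Z_i\ge z)\le e^{-z/a_i}$
by~\eqref{eq:solo}. Lemma~\ref{lem:exp} now gives, with probability at least
$1-\delta/2$,
\[
Q\le\sum_{i\ne i^*}4^{k_i}+\frac4\ell\sum_{i\in J}Z_i
\le\sum_{i\ne i^*}\frac{144}{g_i^2}
+\frac8\ell\Bigl(\sum_{i\in J}a_i+\log(2/\delta)\max_{i\in J}a_i\Bigr)
\le4608\,h~.
\]
The last inequality uses $\ell\ge\log(1/\delta)$ and
$\log(2/\delta)\le2\log(1/\delta)$.

\paragraph{Step 2: on $\mathcal E$, we have $N_\delta\le16(R+1)(\ell+R)\,Q$, where
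$R:=\max_{i\ne i^*}R_i$.}
Let $u_r$ be the number of arms $i\ne i^*$ with $R_i\ge r$. Every arm $i\ne i^*$
counted in $w_r$ has $R_i>r$. Indeed, if $i\notin J$, then $g_i<6\cdot2^{-r}$ forces
$k_i>r$. If $i\in J$, then $i\in A_r'$ has survived all its solo contests of stages
$1,\dots,r$. Thus $w_r\le1+u_{r+1}$. On $\mathcal E$, every stage $r$ that is played
therefore satisfies
\[
2\le|A_r|\le1+2u_r~,
\]
where the case $r=1$ follows from $u_1=K-1$. This implies $u_r\ge1$, so that
$r\le R$ and $|A_r|\le3u_r$.

By Lemma~\ref{lem:contest}(i), each solo contest of stage $r$ makes at most
$2(\ell4^{r-k}+\ell+r)4^k\le4(\ell+r)4^r$ duels, and the group contest makes at most
$4(\ell+r)4^r|A_r|$. There are $r|A_r|$ solo contests, so on $\mathcal E$,
\[
N_\delta\le\sum_{r=1}^{R}4(r+1)(\ell+r)\,4^r\cdot3u_r
\le12(R+1)(\ell+R)\sum_{i\ne i^*}\sum_{r=1}^{R_i}4^r
\le16(R+1)(\ell+R)\,Q~.
\]

\paragraph{Conclusion.}
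By~\eqref{eq:E} and Step~1, with probability at least $1-\delta$ the event
$\mathcal E$ holds and $Q\le4608\,h$. Since $g_i\le1/2$, we have $h\ge4$. Together
with $4^R\le Q$, this gives $R+1\le6\log h$, and then
$\ell+R\le\log(1/\delta)+R+1\le6\log(h/\delta)$. Step~2 yields the first inequality
in~\eqref{eq:main}. The second one holds because
$\log(h/\delta)\le3\log(h)\log(1/\delta)$ for $h\ge4$ and $\delta\le1/2$. Finally,
$H^*(\delta)$ is at most the minimum appearing in~\eqref{eq:stv}.
\hfill$\square$

\section{Technical Results}\label{sec:tech}

Both lemmas are standard. The first one uses two classical facts. Hoeffding's lemma
\citep{hoeffding} states that $\EE e^{\lambda(Y-\EE Y)}\le e^{\lambda^2/8}$ for all
real $\lambda$ when $Y$ takes its values in an interval of length $1$. Ville's
inequality \citep{ville} states that a nonnegative supermartingale started at $1$
ever reaches a level $b>0$ with probability at most $1/b$.

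\begin{lemma}[Gambler's ruin]\label{lem:ruin}
Let $\eps,x>0$ and let $(Y_t)_{t\ge1}$ be adapted to a filtration
$(\mathcal F_t)_{t\ge0}$. Suppose that, conditionally on $\mathcal F_{t-1}$, either
$Y_t=0$, or $Y_t$ lies in an interval of length $1$ and has mean at least $\eps$.
Then
\[
\PP\bigl(\exists t:\ x/\eps+Y_1+\dots+Y_t\le0\bigr)\le e^{-8x}~.
\]
\end{lemma}

\begin{proof}
We have $\EE[e^{-8\eps Y_t}\mid\mathcal F_{t-1}]\le1$. This is trivial in the first
case, and follows from Hoeffding's lemma with $\lambda=-8\eps$ in the second. Apply
Ville's inequality to $\exp(-8\eps(Y_1+\dots+Y_t))$ with $b=e^{8x}$.
\end{proof}

\begin{lemma}[Sums with exponential tails]\label{lem:exp}
Let $(Z_i)_{i\in J}$ be finitely many independent nonnegative random variables, and
let $a_i>0$ be such that $\PP(Z_i\ge z)\le e^{-z/a_i}$ for all $z>0$. For every
$y>0$, with probability at least $1-e^{-y}$,
\[
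\sum_{i\in J}Z_i\le2\sum_{i\in J}a_i+2y\max_{i\in J}a_i~.
\]
\end{lemma}

\begin{proof}
Both sides vanish if $J$ is empty. Otherwise let $a:=\max_ia_i$. Each $Z_i$ is
stochastically dominated by an exponential variable with mean $a_i$, so
$\EE e^{Z_i/(2a)}\le(1-a_i/(2a))^{-1}\le e^{a_i/a}$. Apply Markov's inequality to
$\exp(\sum_iZ_i/(2a))$.
\end{proof}

\end{document}
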